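# Physics Informed Learning with Misspecified Coefficients:

Claude

*Autonomous unpublished manuscript*

## The Sample Cost of a Fallible Expert for Oscillators and Waves

### Abstract

An expert often knows the form of a physical law but not its coefficients. We determine what such knowledge is worth for oscillators and time-harmonic waves. The expert proposes $\Delta u+k^2u=0$ in dimension $d$, and the true coefficient has an unknown relative error of size $\delta$ in the Hölder norm of order $s\le1$. First, we find the minimax risk of learning $u$ from noisy samples, up to logarithms, jointly in the sample size, $k$, $\delta$ and $s$, in every dimension. For $d\ge3$ the sample cost is $k^{d-1}+\delta k^{d-s}$. An unknown Lipschitz error of fixed size therefore needs, up to logarithms, no more samples than exact physics, and Lipschitz regularity is the threshold. Second, we show that a quadratic loss built on the expert's equation needs order $\delta k^d$ samples, whatever its weights. For Lipschitz errors in three dimensions this is $k^3$ samples, where about $k^2$ suffice.

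## Introduction

Physics-informed neural networks (PINNs) add the residual of a differential equation to a data loss [1]. Zhao, Ding, Atulya, Davis and Singh [2] asked what happens when the equation comes from a fallible person. They collected nine experts' coefficients for an oscillator model of a lathe, and all nine deviated from the measurements. They wanted a method that profits from the expert when data are scarce and overrules the expert when data are plentiful. Their convergence theorem addresses the second goal by sending the weight of the physics to zero. Separately, following [3], they examined the difficulty of solutions with many periods. The two issues interact, since a relative error $\delta$ accumulates over $k$ periods into a phase error of order $\delta k$.

The sharpest theory of imperfect physics that we know measures misspecification by the norm of the residual. Building on the kernel formulation of [4], Doumèche [5] and Gogolashvili [6] obtain minimax rates over residual balls and show that a tuned quadratic penalty attains them. They hold the operator fixed and do not track its frequency. A residual ball also discards the information that the residual is an unknown coefficient times the solution. In neighboring work, Chardon, Cohen and Daudet [7] sample Helmholtz solutions in a known homogeneous medium, and Nickl, van de Geer and Wang [8] give rates for unknown coefficients in fixed elliptic boundary value problems.

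We show that the discarded information can be worth a full power of the frequency. The contributions are:

- The minimax risk under coefficient misspecification, for all sample sizes and dimensions, attained without knowing the size or smoothness of the expert's error.
- Matching bounds on the metric entropy of the set of waves in *all* media near the expert's. The upper bound encodes a wave without encoding its medium.
- A proof that reweighting a fixed quadratic physics loss is polynomially suboptimal.

## Background: PINN with a Misspecified Operator

Let $\Omega=(-4,4)^d$, and let $Q=(-\pi,\pi)^d$ be the region containing the sensors. The expert proposes $\Delta+k^2$, while the true field satisfies

$$\Delta u+k^2(1+\rho)u=0\quad\text{in }\Omega .\tag{1}$$

In the notation of [2], the operator error is $\epsilon_{\mathcal L}=-k^2\rho$. For $d=1$ this is an undamped oscillator whose stiffness is misjudged and may drift in time. For $d=2,3$ it describes sound in a medium with a misjudged wave speed. No boundary condition is assumed, so the expert's boundary data may be arbitrarily wrong.

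We observe $Y_i=u(X_i)+\zeta_i$ for $i=1,\dots,n$. The $X_i$ are uniform on $Q$, the real and imaginary parts of the $\zeta_i$ are standard normal, and all are independent. The data-regularized PINN loss of [2], with exact residual norms, is

$$Loss(h)=\frac1n\sum_i|h(X_i)-Y_i|^2+\lambda_r\|\Delta h+k^2h\|_{L^2(\Omega)}^2+\lambda_b\|h-g\|^2_{L^2(\partial\Omega)}.\tag{2}$$

Errors are measured in the norm $\|\cdot\|$ of $L^2(Q)$ with the uniform probability measure.

## Optimal Convergence Under Misspecification

We make three assumptions.

- **Frequency.** $k$ is an integer larger than a constant depending on $d$.
- **Misspecification.** $\rho$ is real and continuous. For some $0\le s\le1$ and $0\le\delta\le1/(4d)$,
$$|\rho|_s:=\max\Big\{2\sup|\rho|,\ \sup_{x\ne y}\frac{|\rho(x)-\rho(y)|}{|x-y|^s}\Big\}\le\delta .$$
- **Amplitude.** $u$ is complex valued and $|u|\le1$ on $\Omega$.

Let $\mathcal U$ be the set of all such solutions of (1), over all such $\rho$. Constants $c,C$ depend only on $d$. Define

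$$\theta=\delta k^{-s},\qquad \gamma=\min\Big\{1,\frac{2d}{d+1+2s}\Big\},\qquad \Psi(z)=\begin{cases}z^\gamma,&z\le1,\\ z^{d/(2+s)},&z\ge1,\end{cases}$$

$$H(\varepsilon)=k^{d-1}+k^d\,\Psi(\theta/\varepsilon),\qquad \ell=\log(k/\varepsilon).$$

The number $\theta$ measures how much the expert's error can vary across one wavelength. The next two lemmas identify $H$ as the metric entropy of $\mathcal U$.

**Lemma 1.1** For $0<\varepsilon\le1$, the set $\mathcal U$ can be partitioned into at most $\exp(\ell^CH(\varepsilon))$ sets of diameter at most $\varepsilon$.

**Lemma 1.2** If $0<\varepsilon\le\ell^{-C}$, then $\mathcal U$ contains at least $\exp(\ell^{-C}H(\varepsilon))$ functions at mutual distance at least $\varepsilon$.

Solving $n\varepsilon_n^2=k^d\Psi(\theta/\varepsilon_n)$ gives

$$\varepsilon_n^2=\begin{cases}(k^d\theta^\gamma/n)^{2/(2+\gamma)},&n\theta^2\le k^d,\\[2pt] (\delta k^2)^{\frac{2d}{4+2s+d}}\;n^{-\frac{4+2s}{4+2s+d}},&n\theta^2\ge k^d.\end{cases}$$

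**Theorem 1** Let $r_n=\min\{1,\ k^{d-1}/n+\varepsilon_n^2\}$. For every $d\ge1$ and $n\ge1$,

$$\frac{r_n}{\log^C(kn)}\ \le\ \inf_{\hat h}\sup_{u\in\mathcal U}\mathbb E\|\hat h-u\|^2\ \le\ r_n\log^C(kn),\tag{3}$$

where the infimum is over all estimators. One estimator, which uses neither $\delta$ nor $s$, attains the upper bound for all $\delta$ and $s$.

The lemmas are proved in Appendices A and B, and the theorem in Appendix C.

The rate $r_n$ starts to decay at $n_*=k^{d-1}+k^d\theta^\gamma$, which we call the sample cost. Exact physics has sample cost $k^{d-1}$. Sampling at the scale of the wavelength takes order $k^d$ points.

Table 1: Sample costs up to logarithms. The last column is the lower bound of Theorem 2, valid for $\delta k\ge5$.

| Setting | Optimal cost $n_*$ | Quadratic loss with the expert's equation |
|---|---|---|
| $d=1$ | $1+(\delta k)^{1/(1+s)}$ | $\delta k$ |
| $d=2,\ s\le1/2$ | $k+\delta k^{2-s}$ | $\delta k^2$ |
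| $d=2,\ s>1/2$ | $k+(\delta^2k^3)^{2/(3+2s)}$ | $\delta k^2$ |
| $d\ge3$ | $k^{d-1}+\delta k^{d-s}$ | $\delta k^d$ |

Fix $\delta>0$ and let $k$ grow. A Lipschitz error raises the cost from $1$ to $k^{1/2}$ for an oscillator, and from $k$ to $k^{6/5}$ in the plane. For $d\ge3$ it leaves the cost at $k^{d-1}$, while every $s<1$ increases the exponent. Misspecification still slows the later decay. For $d\ge3$ and $n\theta^2\le k^d$,

$$r_n=\min\Big\{1,\ \frac{k^{d-1}}n+\Big(\frac{\delta k^{d-s}}n\Big)^{2/3}\Big\}.$$

## Failure of a Fixed Prior: Analysis and Solution

Over a linear hypothesis space, the minimizer of (2) is an affine function of $(Y_1,\dots,Y_n)$, with ties broken by minimum norm. This remains true with collocation points or further quadratic penalties, and it covers the kernel ridge estimators of [4, 5, 6]. If $m$ prescribed settings of the weights are tried, all the fits lie in a space of dimension at most $m(n+1)$ determined by the sensor locations. Cross-validation, averaging and oracle selection all stay in that space.

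**Theorem 2** Let $\delta k\ge5$. If $\hat h$ takes values in a linear space of dimension at most $m(n+1)$ that depends only on $X_1,\dots,X_n$, then

$$\sup_{u\in\mathcal U}\mathbb E\|\hat h-u\|^2\ge1-\frac{Cmn}{\delta k^d}.$$

*Proof.* There are $N\ge c\delta k^d$ vectors $\xi\in\mathbb Z^d$ with $k\le|\xi|\le k+\delta k/5$. The functions $e^{i\xi\cdot x}$ are orthonormal and belong to $\mathcal U$, with constant $\rho$. The squared norms of their projections onto the given space sum to at most $m(n+1)$. Their average squared distance from it is therefore at least $1-m(n+1)/N$. ∎

The estimator of Theorem 1 keeps the form of the law and frees the coefficient. It is penalized least squares over a finite list of exact solutions of (1), each in its own medium.

The difficulty is to make the list short. Controlling phases directly would require knowing $\rho$ to accuracy about $1/k$, which takes about $k^d$ bits for a Lipschitz medium. We instead treat one coordinate as time and let a decoder propagate an approximate wave. The action of the unknown medium on the *error* nearly conserves an energy. Its action on the *approximate wave* lies in a family of directions that the decoder already knows. It suffices to send a correction whenever the error correlates with one of those directions, and the energy bounds the number of corrections.

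This argument borrows greedy correction from matching pursuit [9] and message counting from quantized state estimation [10]. Energy estimates along a spatial direction for rough coefficients are used by Smith [11]. The lower bound records a wave in the modulus of its sum with a reference wave, as in off-axis holography [12].

## Conclusion

For oscillators and waves, the cost of a fallible expert is governed by how much the coefficient error varies across a wavelength. A fixed quadratic physics loss pays for the full size of that error. In three or more dimensions, the form of the law together with a Lipschitz bound gives the same sample cost as the exact law. These results hold up to logarithms, for lossless media of small fixed contrast and an interior sensor region. The optimal estimator uses exhaustive search, and we do not show that gradient training of a network attains its risk.

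# Appendix

We write $A\lesssim B$ for $A\le\ell^CB$. Let $\mathbb T=(\mathbb R/4\pi\mathbb Z)^d\supset\Omega$ and $D=-i\nabla$. For a fixed symbol $\chi\in C_c^\infty$, Schur's test on the convolution kernel gives

$$\|[\chi(D/K),\rho]\|_{L^2\to L^2}\le CK^{-s}|\rho|_s.\tag{4}$$

## A. Proof of Lemma 1.1

Norms in this appendix use Lebesgue measure. Extend each $\rho$ to $\mathbb T$ with $|\rho|\le\delta/2$ and $|\rho|_s\le C\delta$. Take concentric cubes $\Omega=Q_0\supset\dots\supset Q_J=Q$, with $J=\lceil\log_2(C/\varepsilon)\rceil$ and gaps at least $c/\ell$. Since $H$ is nonincreasing, it suffices to prove the following claim and apply it $J$ times.

*Claim.* Let $\varepsilon\le\eta\le C$. A set $S\subset\mathcal U$ of diameter at most $2\eta$ in $L^2(Q_j)$ splits into at most $\exp(\ell^CH(\eta))$ sets of diameter at most $\eta$ in $L^2(Q_{j+1})$.

Choose a cutoff $\varphi\in C_c^\infty(Q_j)$ equal to one on $Q_{j+1}$, with first and second derivatives $\lesssim1$. Then

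$$(\Delta+k^2)\varphi u=-k^2\rho\varphi u+[\Delta,\varphi]u,\qquad[\Delta,\varphi]u=2\operatorname{div}(u\nabla\varphi)-u\Delta\varphi.\tag{5}$$

### High Frequencies

Fix a smooth $0\le\chi\le1$, equal to one for $|\xi|^2\le1+\frac1{4d}$ and supported in $|\xi|^2<1+\frac1{2d}$. For $K\ge k$ let $T=1-\chi(D/K)$. On the support of its symbol, $|\xi|^2-k^2\ge\max\{K^2/(4d),c|\xi|^2\}$. Hence (5) and (4) give

$$\|T\varphi u\|\le4d(k/K)^2\|T\rho\varphi u\|+\ell^C/K,\qquad\|T\rho\varphi u\|\le\tfrac\delta2\|T\varphi u\|+C\delta K^{-s}.$$

Since $2d\delta\le1/2$ and $s\le1$, we obtain $\|T\rho\varphi u\|\lesssim\delta K^{-s}$. Subtracting (5) for two members $u,u^*$ of $S$ now gives

$$\|T\varphi(u-u^*)\|\le\ell^C\big(\theta(k/K)^{2+s}+\eta/K\big).\tag{6}$$

Suppose the right side exceeds $\eta/2$ at $K=k$. Then $\theta/\eta+1/k\gtrsim1$, so $k^d\lesssim H(\eta)$. Some $K\lesssim k\max\{1,\theta/\eta\}^{1/(2+s)}$ makes the right side at most $\eta/2$. The functions $\chi(D/K)\varphi u$ lie in a bounded ball of dimension $CK^d\lesssim H(\eta)$, and covering that ball proves the claim.

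We may therefore take $K=k$ and assume that (6) is at most $\eta/2$. In particular $\theta\le\eta$.

### Reduction to an Evolution Equation

Every $\xi$ has a coordinate with $\xi_i^2\ge|\xi|^2/d$. Thus $\chi=\sum_{i=1}^d\chi_i$, with $\chi_i\in C_c^\infty$ supported in $|\xi|^2-\xi_i^2<1-\frac1{2d}$. It remains to encode each $v=\chi_i(D/k)\varphi u$ to accuracy $\eta/(4d)$ in $\ell^CH(\eta)$ bits.

Fix $i$ and write $t=x_i\in[0,4\pi]$. Let $E$ be the space of trigonometric polynomials in the other variables with squared frequency at most $(1-\frac1{2d})k^2$. Let $P$ be the projection onto $E$, and $M=\dim E\asymp k^{d-1}$. For $d=1$, $E=\mathbb C$.

Let $\bar\rho$ be $\rho$ averaged against a smooth probability kernel at scale $1/k$. Then $|\rho-\bar\rho|\le C\theta$ and $|\nabla\bar\rho|\le Ck\theta$. With $\Delta_\perp$ the transverse Laplacian, the operator $A(t)=P(1+\bar\rho(t)+k^{-2}\Delta_\perp)$ is self-adjoint on $E$ and satisfies

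$$\tfrac3{8d}\le A\le\tfrac98,\qquad\|A'\|\le Ck\theta .$$

Fix $u_0\in S$, known to the decoder. By (5), the state $y=(v,v'/k)$ solves

$$y_1'=ky_2,\qquad y_2'=-kAy_1+f_0+f,\tag{7}$$

where $f_0=k^{-1}\chi_i(D/k)[\Delta,\varphi]u_0$ is known, and

$$f=k^{-1}\chi_i(D/k)[\Delta,\varphi](u-u_0)+kP\big(\bar\rho v-\chi_i(D/k)\rho\varphi u\big).$$

By (4) and (5), $\|f\|_{L^2(\mathbb T)}\lesssim\eta+k\theta$. Since $|u|,|u_0|\le1$, we also have $\|y(t)\|\le C$, $\|y'(t)\|\le Ck$ and $\|f_0(t)\|\lesssim1$ for all $t$.

### The Code

Let $\tau=c\eta/\sqrt M$ with $c$ small. Let $\mu\in[1,k]$ be a power of two, chosen below. *Level $\nu$* means the dyadic partition with $\nu$ intervals per side.

The encoder first sends a function $\tilde\rho$ that is constant on level $\mu$ cubes, takes values in $\delta\mu^{-s}\mathbb Z$, and satisfies $|\bar\rho-\tilde\rho|\le C\delta\mu^{-s}$. It also sends $\tilde y(0)$ within $\sqrt M\tau$ of $y(0)$. This takes $\lesssim\mu^d+M$ bits.

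The decoder evolves $\tilde y$ by (7), with $\tilde\rho$ in place of $\bar\rho$ and with $f=0$. Put

$$e=y-\tilde y,\qquad r=\bar\rho-\tilde\rho,\qquad\mathcal E=\langle Ae_1,e_1\rangle+\|e_2\|^2.$$

The energy $\mathcal E$ uses the true medium, and the decoder never needs it. Direct differentiation gives

$$\mathcal E'=\langle A'e_1,e_1\rangle-2k\operatorname{Re}\langle e_2,r\tilde y_1\rangle+2\operatorname{Re}\langle e_2,f\rangle.\tag{8}$$

Take a time grid of spacing $(\varepsilon/k)^C$, starting at zero. At each grid time, the encoder orders the following corrections one at a time, until none applies.

1. If $\psi$ is in a fixed orthonormal basis of $E$ and $|\langle Ae_1,\psi\rangle|>\tau$, add $\omega\tau\psi/2$ to $\tilde y_1$.
2. Let $\psi$ be a basis vector, or $\psi=\mathbf 1_I\tilde y_1/\|\mathbf 1_I\tilde y_1\|$ for a transverse dyadic cube $I$ of level at most $k$ with $\mathbf 1_I\tilde y_1\neq0$. If $|\langle e_2,\psi\rangle|>\tau$, add $\omega\tau P\psi/2$ to $\tilde y_2$.

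For a suitable $\omega\in\{\pm1,\pm i\}$, a correction lowers $\mathcal E$ by at least $\tau^2/\sqrt2-\frac9{32}\tau^2\ge\tau^2/4$. So the process stops at each grid time. The decoder knows the current $\tilde y_1$. A correction is therefore specified by its time, its type, an index and $\omega$, which takes $C\ell$ bits.

### Counting the Corrections

When no correction applies, the basis tests give $\|e\|\le C\sqrt M\tau$, and hence $\|\tilde y\|\le C$. If $g$ is constant on transverse cubes of level $\nu\le k$, the remaining tests and Cauchy–Schwarz give

$$|\langle e_2,g\tilde y_1\rangle|\le\|g\|_\infty\,\tau\sum_I\|\mathbf 1_I\tilde y_1\|\le C\|g\|_\infty\,\tau\,\nu^{(d-1)/2}.$$

For every $t$, successive dyadic averages decompose $r(t)$ as $\sum_{\mu\le\nu\le k}g_\nu+g_\infty$. Here $\nu$ runs over powers of two, $g_\nu$ is constant at level $\nu$, $\|g_\nu\|_\infty\le C\delta\nu^{-s}$, and $\|g_\infty\|_\infty\le C\theta$. Consequently

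$$|\langle e_2,r(t)\tilde y_1\rangle|\lesssim\sqrt M\tau\,\theta B,\qquad B=\max\{1,(\mu/k)^{(d-1)/2-s}\}.\tag{9}$$

Choose the grid so fine that $y$ and $\tilde y$ move by at most $\tau^2/k$ before the next grid time. Then $\|e\|\le C\sqrt M\tau$ throughout, which is the required accuracy. Also (9) holds throughout, with an extra term $C\tau^2/k$. By (8), between grid times,

$$\mathcal E'\lesssim k\theta M\tau^2+\sqrt M\tau\big(k\theta B+\|f(t)\|\big)+\tau^2 .$$

The energy starts below $CM\tau^2$ and stays nonnegative. Integrating and dividing by $\tau^2/4$ shows that the number of corrections is $\lesssim M+Mk\theta B/\eta$. The length of the whole code is thus

$$\lesssim\ \mu^d+k^{d-1}+k^d(\theta/\eta)B.$$

If $s\le(d-1)/2$, take $\mu=1$, so that $B=1=\gamma$. Otherwise take the largest power of two not exceeding $\max\{1,k(\theta/\eta)^{2/(d+1+2s)}\}$. In both cases the length is $\lesssim k^{d-1}+k^d(\theta/\eta)^\gamma=H(\eta)$. Grouping the members of $S$ by their $d$ codes proves the claim. ∎

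## B. Proof of Lemma 1.2

Let $\lambda=\ell^{C_1}$ with $C_1$ large, and assume $\varepsilon\le\lambda^{-3}$. Until the final count, the constants in $\lesssim$ do not depend on $C_1$. Write $g=O_K(a)$ if $|\partial^\beta g|\lesssim aK^{|\beta|}$ on $(-5,5)^d$ for each fixed $\beta$. Only boundedly many derivatives are used, and always $\log K\le C\ell$. Put $z=\min\{1,\theta/\varepsilon\}$.

### From Approximate to Exact Solutions

**Lemma B.1** Let $K\ge k$ and $a\le1$. Let $U$ be smooth, $\rho$ smooth and real, and $R=k^{-2}\Delta U+(1+\rho)U$. Suppose $\operatorname{Im}(\bar UR)=k^{-1}\operatorname{div}G$ for a real vector field $G$, and

$$U,\ \nabla U/k=O_K(1),\qquad|U|^2-1=O_K(1/\lambda),\qquad R,\ G=O_K(a).$$

Then some $u$ with $|u|=|U|$ solves (1) with a real coefficient $\hat\rho$ such that $|\hat\rho-\rho|_s\lesssim aK^s$.

*Proof.* Let $p=\max\{2d,\log K\}$ and $\|g\|_*=\sum_{|\beta|\le2}K^{-|\beta|}\|\partial^\beta g\|_{L^p(\mathbb T)}$. Since $K^{d/p}\le e^d$, Morrey's inequality gives $\|g\|_\infty+\|\nabla g\|_\infty/K\le C\|g\|_*$. By the Calderón–Zygmund inequality, $\Pi=\nabla\Delta^{-1}\operatorname{div}$ has norm at most $Cp$ for $\|\cdot\|_*$.

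Take $\varphi\in C_c^\infty((-5,5)^d)$ equal to one on $\Omega$. For large $C_1$, a Neumann series solves

$$Z=-\Pi\big(\varphi(|U|^2-1)Z+\varphi G\big),\qquad\|Z\|_*\lesssim a.$$

Then $Z=\nabla\vartheta/k$ for a real function $\vartheta$. Set $u=Ue^{i\vartheta}$. In $\Omega$,

$$\operatorname{Im}(\bar u\Delta u)=k\operatorname{div}(G+|U|^2Z)=0.$$

So $\hat\rho=-1-\Delta u/(k^2u)$ is real, and

$$\hat\rho-\rho=-\operatorname{Re}\frac RU+2Z\cdot\operatorname{Im}\frac{\nabla U}{kU}+|Z|^2 .$$

This function is $\lesssim a$ and its gradient is $\lesssim aK$. Interpolation gives the Hölder bound. ∎

### Four Families of Random Sums

Let $\sigma_m$ be $N$ independent signs, indexed by frequencies of size at most $CK$, and let $|c_m|\le a$. By Hoeffding's inequality and a union bound over a fine grid, $N^{-1/2}\sum\sigma_mc_me^{im\cdot x}=O_K(a)$ with probability at least $1-k^{-2}$.

For $N\ge C$, any half of the sign vectors contains $e^{cN}$ vectors at mutual Hamming distance at least $N/8$, by the Gilbert–Varshamov argument. Each family below therefore gives a packing of log-size at least $cN$. Bounded $N$ is covered by the pair $0,e^{ikx_1}$. All our solutions have modulus at most $2$, and we halve them at the end.

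**(a) Exact physics, $d\ge2$.** Take $u=\lambda\varepsilon N^{-1/2}\sum\sigma_me^{im\cdot x}$ over $m=(m',\sqrt{k^2-|m'|^2})$, with $m'\in\mathbb Z^{d-1}$ and $|m'|\le k/2$. These exponentials are orthonormal solutions with $\rho=0$, and $N\asymp k^{d-1}$.

**(b) Phase modulation, $d=1$.** Let $N=\lfloor kz^\gamma/\lambda^2\rfloor$ and $\Phi=\lambda\varepsilon N^{-1/2}\sum_{m=1}^N\sigma_m\cos mx$. With $A=(1+\Phi'/k)^{-1/2}$, the function $u=Ae^{i(kx+\Phi)}$ solves (1) for

$$\rho=(1+\Phi'/k)^2-1-A''/(k^2A).$$

Here $|\rho|_s\lesssim\lambda\varepsilon N^{1+s}/k\le\delta/\lambda$. Two members of the family satisfy $|u-u^*|\ge c|\Phi-\Phi^*|$.

**(c), (d) Holograms.** Let $U=e^{ikx_1}+w$, where $w=\lambda\varepsilon N^{-1/2}\sum_{m\in\Gamma}\sigma_m\cos(m\cdot x)$ and $N=|\Gamma|$. We use two sets $\Gamma\subset\mathbb Z^d$.

- For (c), suppose $d\ge2$ and $b=kz/\lambda^2\ge1$. Let $\Gamma=\{(m',m_d):|m'|\le k/2,\ m_d>0,\ k\le|m|\le k+b\}$. Put $K=k$ and $a=\lambda\varepsilon b/k$. Then $N\asymp bk^{d-1}$.
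- For (d), suppose $K=\lfloor k(\theta/(\lambda^2\varepsilon))^{1/(2+s)}\rfloor\ge4k$. Let $\Gamma=\{m\in[K,2K]^d:m_1\bmod4k\in[0,2k)\}$. Put $a=\lambda\varepsilon K^2/k^2$. Then $N\asymp K^d$.

In both cases $aK^s\le\delta/\lambda$ and $\lambda\varepsilon K/k\le1$. With $\rho=0$, the residual $R=k^{-2}\Delta w+w$ is real and is $O_K(a)$. Thus $\operatorname{Im}(\bar UR)=-R\sin kx_1$. All its frequencies have first coordinate at least $K/2$ in modulus. Integrating termwise in $x_1$ gives a random sum $G=O_K(a)$. Lemma B.1 yields admissible solutions with $|u|=|U|$.

For two members of the family,

$$|U|^2-|U^*|^2=(w-w^*)(2\cos kx_1+w+w^*).$$

No two frequencies of $w-w^*$ differ by $2ke_1$, so $\|(w-w^*)\cos kx_1\|^2=\frac12\|w-w^*\|^2$. Since $w$ and $w^*$ are uniformly small,

$$\|u-u^*\|\ge\big\||U|-|U^*|\big\|\ge c\|w-w^*\|.\tag{10}$$

For separated sign vectors this is at least $c\lambda\varepsilon$.

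### A Random Medium in the Plane

One more family, **(e)**, is needed for $d=2$ and $s>1/2$. Use coordinates $(x,t)$ and put

$$\mu=\lfloor kz^{2/(3+2s)}/\lambda^4\rfloor,\quad L=\lfloor k/\mu\rfloor,\quad\varepsilon_1=\lambda^2\varepsilon,\quad\kappa=\varepsilon_1/\sqrt L,\quad\alpha=\kappa\mu/k,\quad a=\alpha\mu/k.$$

Assume $\mu\ge\sqrt k$, so that $k\ge\lambda^8$. Then $\kappa\le2\varepsilon$, $\alpha^2\le a$ and $ak^s\le\alpha\mu^s\le\delta/\lambda$. We construct a packing of log-size $\gtrsim\mu^2$.

**The medium.** Place $b=\lfloor\pi\mu/L\rfloor\asymp\mu^2/k$ consecutive blocks $[t_j,t_j+2L/\mu]$ in $[-\pi,\pi]$, with $t_1=-\pi$. Fix $0\le\psi\in C_c^\infty(0,1)$ of integral one. With independent signs, let

$$\rho=\frac\alpha{\sqrt\mu}\sum_{j=1}^b\sum_{l=0}^{L-1}\sum_{r=\mu+1}^{2\mu}\sigma_{jlr}\,\psi(\mu(t-t_j)-l)\cos rx .$$

It vanishes on the second half of each block. With probability at least $0.95$, $\rho=O_\mu(\alpha)$, and then $|\rho|_s\lesssim\delta/\lambda$.

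**The wave.** Let $E=\operatorname{span}\{e^{imx}:m\in\mathbb Z,\ |m|\le k/2\}$ with the normalized $L^2$ norm, projection $P$ and dimension $M\asymp k$. On $E$ define

$$\Lambda=(k^2+\partial_x^2)^{1/2},\qquad W(t)=\tfrac{k^2}2\Lambda^{-1/2}P\rho(t)\Lambda^{-1/2}.$$

Solve $g'=i(\Lambda+W)g$, where $g(-\pi)$ is an independent circular complex Gaussian with covariance $I/M$. The evolution is unitary, so $g(t)$ has this same law for every $t$, conditionally on the signs.

Let $\chi=\chi(D_x/k)$ be a smooth real even cutoff, equal to one for $|m|\le k/8$ and zero for $|m|\ge k/4$. Put $v=k^{1/2}\Lambda^{-1/2}g$ and $w=\lambda^{-1}\operatorname{Re}\chi v$. Differentiating twice gives

$$(\Delta+k^2+k^2\rho)\chi v=\chi k^{1/2}\Lambda^{-1/2}\big(iW'+[\Lambda,W]-W^2\big)g+k^2[\rho,\chi]v .$$

Suppose $\rho=O_\mu(\alpha)$. Then the right side is $k^2T(t)g(t)$ for an operator $T(t):E\to E$ with $\|\partial_t^jT\|\lesssim a\mu^j$. For the commutators this follows from (4) with $s=1$, after extending the symbol of $\Lambda/k$ smoothly.

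For any operator $V$ on $E$ determined by the signs, $(Vg(t))(x)$ is conditionally Gaussian with variance at most $\|V\|^2$. Also $\|\Lambda+W\|\le2k$. A union bound over a fine grid therefore shows that, with probability at least $0.9$,

$$\rho=O_\mu(\alpha),\qquad w=O_k(1/\lambda),\qquad R_w:=k^{-2}\Delta w+(1+\rho)w=O_k(a).\tag{11}$$

**Making it exact.** Assume (11). Using mean-zero antiderivatives, define

$$\Phi=\tfrac k2\partial_x^{-1}\rho=O_\mu(\kappa),\qquad p=-\tfrac1{2k}\partial_x^{-1}\Delta\Phi=O_\mu(\alpha),\qquad U_0=(1+p)e^{i(kx+\Phi)}.$$

The residual of $U_0$ is $R_0=e^{i(kx+\Phi)}F$, where

$$F=k^{-2}\big(\Delta p-(1+p)|\nabla\Phi|^2+2i\nabla p\cdot\nabla\Phi+ip\Delta\Phi\big)=O_\mu(a).$$

Moreover $\operatorname{Im}(\bar U_0R_0)=k^{-1}\operatorname{div}G_0$, with $G_0=p^2e_1+(2p+p^2)\nabla\Phi/k=O_\mu(a)$.

Let $U=U_0+w$. Because $w$ and $R_w$ are real, the rest of $\operatorname{Im}(\bar UR)$ equals

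$$\operatorname{Im}\big[e^{ikx}e^{i\Phi}\big(wF-(1+p)R_w\big)\big].$$

Replace $e^{i\Phi}$ by its Taylor polynomial of degree $\lfloor k/(16\mu)\rfloor\ge c\lambda^4$. The resulting function is $O_k(a)$ and has $x$-frequencies of modulus in $[k/4,2k]$. On such functions $k\partial_x^{-1}$ is bounded in the supremum norm. The Taylor remainder contributes $O_k(a/k)$, and we apply $k\int_0^x$ to it. Adding these terms to $G_0$ gives $G=O_k(a)$.

Lemma B.1 now yields an admissible $u$. Since $|U_0-e^{ikx}|\lesssim\varepsilon$, the argument for (10) gives

$$\|u-u^*\|\ge c\|w-w^*\|-\ell^C\varepsilon .\tag{12}$$

It remains to find many outcomes satisfying (11) whose waves $w$ are $c\lambda\varepsilon$ apart.

**One block.** In this step we do not condition on (11). Let $g_j=g(t_j)$ and $y_j=e^{-i\Lambda L/\mu}g(t_j+L/\mu)$. Measure time from $t_j$, and let $W_{lr}$ be the coefficient of $\sigma_{jlr}$ in $W$. Put

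$$B_{lr}=\int e^{-i\Lambda t}W_{lr}(t)e^{i\Lambda t}\,dt,\qquad B_l=\sum_r\sigma_{jlr}B_{lr}.$$

By Duhamel's formula, $y_j$ is obtained from $g_j$ by $L$ independent unitary steps $I+iB_l+C_l$. They satisfy $\mathbb EB_l=0$, $\|B_l\|\le N_l$ and $\|C_l\|\le N_l^2$, where $N_l$ is the integral of $\|W\|$ over the step. Hoeffding's inequality gives $\mathbb EN_l^4\lesssim\kappa^4$.

Let $q_l$ be the state before step $l$. By orthogonality of martingale differences, $q_l-g_j$ has root mean square norm $\lesssim\kappa\sqrt L+\kappa^2L\le2\varepsilon_1$. Write

$$y_j=g_j+i\sum_lB_lg_j+\mathrm{rem}_j,\qquad\mathrm{rem}_j=\sum_l\big(iB_l(q_l-g_j)+C_lq_l\big).\tag{13}$$

The same orthogonality gives $\mathbb E\|\mathrm{rem}_j\|^2\lesssim\varepsilon_1^4$.

Let $X_j$ be the matrix with columns $i\chi B_{lr}g_j$. The only nonzero entries of $B_{lr}$ are at positions $(m\pm r,m)$, and they equal

$$\frac\kappa{\sqrt\mu}\,\frac{k\,e^{i\omega l}}{4\sqrt{\Lambda_m\Lambda_{m\pm r}}}\int\psi(t)e^{i\omega t}dt,\qquad\omega=\frac{\Lambda_m-\Lambda_{m\pm r}}\mu,\quad\Lambda_m=\sqrt{k^2-m^2}.$$

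Since $|\omega|\le2/\sqrt3$, their moduli are $\asymp\kappa/\sqrt\mu$. Thus $\|X_j\|_{HS}^2$ is a Gaussian quadratic form with mean $\asymp\varepsilon_1^2$ and variance at most $C\varepsilon_1^4/M$.

For fixed $\pm r$, the values of $\omega$ are $1/k$-separated as $m$ varies, because $\partial_m^2\Lambda_m\le-1/k$. The large sieve inequality [13] then states that $\sum_\omega|\sum_{l<L}c_le^{i\omega l}|^2\le(L+2\pi k)\sum_l|c_l|^2$. Different $\pm r$ occupy different diagonals. Hence

$$\Big\|\sum c_{lr}B_{lr}\Big\|_{HS}^2\le C\varepsilon_1^2\sum|c_{lr}|^2,\qquad\Big\|\sum B_{lr}B_{lr}^*\Big\|\le C\varepsilon_1^2,\tag{14}$$

where the second bound is the triangle inequality.

A series $\sum\xi_mV_m$ of $d_1\times d_2$ matrices with independent standard normal coefficients has norm above $t$ with probability at most $(d_1+d_2)e^{-t^2/(2\nu)}$, where $\nu=\max\{\|\sum V_mV_m^*\|,\|\sum V_m^*V_m\|\}$ [14]. Expand $X_j$ in the real and imaginary coordinates of $g_j$. By (14), $\nu\le C\varepsilon_1^2/M$.

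For suitable constants, it follows that with probability at least $0.9$,

$$\|X_j\|_{HS}\ge c_1\varepsilon_1,\qquad\|X_j\|^2\le C\varepsilon_1^2\ell/k,\qquad\|\mathrm{rem}_j\|\le c_1\varepsilon_1/4.$$

Call such a block *regular*.

For a fixed matrix $X$, a fixed vector $y$ and independent signs $\sigma$, the small-ball inequality of [15] states that

$$\mathbb P\big(\|X\sigma-y\|<\tfrac12\|X\|_{HS}\big)\le2\exp(-c\|X\|_{HS}^2/\|X\|^2).$$

Condition on $g(-\pi)$ and the earlier blocks, which determine $g_j$ and $X_j$. By (13), for any fixed $y_j^*$,

$$\mathbb P\big(\text{block }j\text{ is regular and }\|\chi(y_j-y_j^*)\|<c_1\varepsilon_1/4\ \big|\ \text{past}\big)\le2e^{-ck/\ell}.\tag{15}$$

**All blocks.** Call an outcome *good* if (11) holds and at least half of the blocks are regular. By Markov's inequality, good outcomes have probability at least $1/2$.

On the second half of block $j$ we have $g(t)=e^{i\Lambda(t-t_j)}y_j$. This interval has length $L/\mu\asymp1/b$, which is much larger than $1/k$. Apply $2(\operatorname{Re}h)^2=|h|^2+\operatorname{Re}h^2$ to $h=\chi(v-v^*)$ for two outcomes. After integration in $x$, the last term oscillates at the frequencies $2\Lambda_m\ge k$, so its time integral is at most $C\|\chi(y_j-y_j^*)\|^2/k$. Therefore

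$$\|w-w^*\|^2\ge\frac c{\lambda^2b}\sum_j\|\chi(y_j-y_j^*)\|^2 .$$

Fix the starred outcome and a small constant $c_2$. If a good outcome satisfies $\|w-w^*\|\le c_2\lambda\varepsilon$, then the event in (15) occurs for at least $b/4$ blocks. By successive conditioning, this has probability at most

$$2^b(2e^{-ck/\ell})^{b/4}\le e^{-c'\mu^2/\ell}.$$

A maximal $c_2\lambda\varepsilon$-separated set of good outcomes therefore has at least $\frac12e^{c'\mu^2/\ell}$ members. By (12), their solutions form the required packing.

### The Final Count

Now fix $C_1$, so that $\lambda\lesssim1$. Family (a), or the pair $0,e^{ikx}$ when $d=1$, gives log-size at least $ck^{d-1}$.

If (d) is available, it gives $\gtrsim k^d\Psi(\theta/\varepsilon)$. Otherwise $\theta/\varepsilon\lesssim1$, so $\Psi(\theta/\varepsilon)\lesssim z^\gamma$. Then use (b) if $d=1$, (e) if $d=2$ and $s>1/2$, and (c) in the remaining cases. Each gives $\gtrsim k^dz^\gamma$. If the size condition of the chosen family fails, then $k^dz^\gamma\lesssim k^{d-1}$, which is already covered. ∎

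## C. Proof of Theorem 1

The passage from entropy to risk follows [16, 17]. Here $\lesssim$ hides powers of $\log(kn)$.

### Upper Bound

Take a finite list of functions $|h|\le1$ with weights satisfying $\sum e^{-\pi(h)}\le1$. Let $\hat h$ minimize $\sum_i|Y_i-h(X_i)|^2+4\pi(h)$, and put

$$Z_h=\sum_i\big(|Y_i-h(X_i)|^2-|Y_i-u(X_i)|^2\big).$$

Since $|h-u|\le2$, Gaussian integration gives

$$\mathbb Ee^{-Z_h/4}=\big(\mathbb Ee^{-|h-u|^2(X_1)/8}\big)^n\le e^{-n\|h-u\|^2/16}.$$

Summing over the list yields $\mathbb E\exp\big(n\|\hat h-u\|^2/16-Z_{\hat h}/4-\pi(\hat h)\big)\le1$. By Jensen's inequality and the definition of $\hat h$,

$$\mathbb E\|\hat h-u\|^2\le\min_h\big\{4\|h-u\|^2+16\pi(h)/n\big\}.\tag{16}$$

If $r_n<1$, then $H(\sqrt{r_n})\le nr_n$. Lemma 1.1 then gives a $\sqrt{r_n}$-net in $\mathcal U$ of log-size $\lesssim nr_n$. If $r_n=1$, use the net $\{0\}$.

Form these nets for all multiples $s\in[0,1]$ of $1/\lceil\log(kn)\rceil$, and for $\delta=2^{-i}/(4d)$ down to the first value below $(kn)^{-2d}$. For such small $\delta$ we have $\varepsilon_n^2\le1/n$. Give each member the weight $\pi(h)=\log(\text{size of its net})+\log(\text{number of nets})$.

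Rounding $s$ down and $\delta$ up to this grid enlarges $\mathcal U$. By the formula for $\varepsilon_n$, it changes $r_n$ by at most a constant factor. So (16) proves the upper bound for all $\delta$ and $s$ at once.

### Lower Bound

The Kullback–Leibler divergence between the sample laws of $u$ and $u^*$ is $n\|u-u^*\|^2/2$.

First rescale family (a) to amplitude $A$, where $A^2=c\min\{k^{d-1}/n,\log^{-C}k\}$. This gives $\exp(ck^{d-1})$ members of $\mathcal U$ with mutual distances between $cA$ and $2A$. Fano's inequality gives risk at least $cA^2$. For $d=1$, Le Cam's two-point bound with $0$ and $Ae^{ikx}$ does the same. This proves the lower bound when $\varepsilon_n^2\le k^{d-1}/n$.

Otherwise put $\varepsilon_+=\min\{1,\varepsilon_n\}$ and $B=k^d\Psi(\theta/\varepsilon_+)$. Then $B\ge n\varepsilon_n^2\ge\max\{k^{d-1},n\varepsilon_+^2\}$, and so $H(\varepsilon_+)\le2B$. Let $\varepsilon_-=\varepsilon_+/\log^{3C_2}(kn)$. Both exponents of $\Psi$ are at least $1/3$, so

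$$H(\varepsilon_-)\ge B\log^{C_2}(kn).$$

Apply Lemma 1.1 at scale $\varepsilon_+$ and Lemma 1.2 at scale $\varepsilon_-$. For $C_2$ large, one cell of the partition contains at least $e^{4B}$ functions that are $\varepsilon_-$-separated. Their pairwise divergences are at most $n\varepsilon_+^2/2\le B/2$. Fano's inequality gives risk at least $c\varepsilon_-^2\gtrsim r_n$. ∎
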